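\documentclass[11pt]{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm,mathtools,enumitem,geometry,hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem*{theorem*}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\eps}{\varepsilon}
\newcommand{\norm}[1]{\lVert #1\rVert}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\DPR}{\mathrm{DPR}}
\newcommand{\GapPS}{\operatorname{Gap}_{\rm PS}}
\newcommand{\GapEVI}{\operatorname{Gap}_{\rm EVI}}
\DeclareMathOperator*{\argmin}{arg\,min}

\title{Stabilizing Performative Feedback Loops\\ by Retraining Alone}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
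Performative stability was introduced to describe when retraining can stop. Farina and Perdomo recently showed that an $\eps$-stable mixture of $d$-dimensional models can be found in about $d\log(1/\eps)$ deployments, however the population responds. Their algorithm does not retrain: it deploys the query points of a cutting-plane method, which need not be the best fit to any data. We ask whether the same speed is possible when every update must minimize risk on a weighted pool of the datasets collected so far. For arbitrary responses, the known guarantees for such learners are polynomial in $1/\eps$.

Our first result is a single reweighting rule that works for every distribution map. It uses $\widetilde O(d\log(1/\eps))$ deployments for least squares, regardless of conditioning, and for generalized linear models under outcome performativity. For smooth, strongly convex losses with condition number $\kappa$, it uses $\widetilde O((d+\kappa)\log(1/\eps))$. Our second result shows that the additive $\kappa$ is necessary for retraining, even when $d$ is an arbitrarily small power of $\kappa$. Without smoothness, retraining can require $\eps^{-1+o(1)}$ deployments on strongly convex instances that cutting planes solve in $O(\log^3(1/\eps))$.
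\end{abstract}

\section{Introduction}

A lender that changes its credit model changes who applies for loans. A hospital that changes its risk score changes who gets treated. In both cases the model influences the data on which it will later be judged. Perdomo, Zrnic, Mendler-D\"unner, and Hardt \cite{PZMH} call such predictions \emph{performative}. They call a model \emph{stable} if it is optimal for the data that it brings about.

Institutions cope with this feedback by retraining. They decide how much weight to give to each past dataset, fit a model to the resulting pool, and release it. Under strong or discontinuous feedback, the process need not converge, and there may be no stable model at all. Farina and Perdomo \cite{FPa} showed that randomization repairs this. In particular, if the loss is strongly convex and one always retrains on the uniformly weighted history, then a mixture of the first $\widetilde O(1/\eps)$ models is $\eps$-stable.

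Each release is expensive, and in a second paper the same authors \cite{FPb} reduced the number of deployments to $\widetilde O(d\log(1/\eps))$, which they proved nearly optimal. The improvement comes with a different way of choosing models. The models put into production are centers of polytopes in parameter space, selected for the information that their deployment will reveal. An institution can adjust the weights in its training pipeline much more readily than it can justify releasing a model that is not the best fit to any data. This leads to the question we study:
\begin{center}
\emph{How many deployments does it take to stabilize a feedback loop\\ if the learner controls only the weights on its past data?}
\end{center}

We give two main results. The first is that, for several standard families of losses, well-chosen weights recover the exponential speedup of \cite{FPb}, with no assumption on the strength or continuity of the feedback. The second is that this fails for general convex losses. The condition number of the loss plays no role in the guarantee of \cite{FPb}, but it is an unavoidable cost for retraining.

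\subsection{Our Contributions}

Models are indexed by a compact convex set $\Theta\subset\R^d$. Deploying $\theta$ produces data from $\cD(\theta)$, where the distribution map $\cD(\cdot)$ is unknown and arbitrary. For a loss $\ell(z;\theta)$ that is convex in $\theta$, write $\DPR(\theta,\theta')=\E_{z\sim\cD(\theta)}\ell(z;\theta')$. A mixture $\mu$ over $\Theta$ is \emph{$\eps$-performatively stable} \cite{FPa} if
\[
\GapPS(\mu)\coloneqq\max_{\theta'\in\Theta}\E_{\theta\sim\mu}\bigl[\DPR(\theta,\theta)-\DPR(\theta,\theta')\bigr]\le\eps .
\]

\begin{definition}[Retraining learner]\label{def:retrain}
A retraining learner is given an initial model $\theta_1\in\Theta$. After deploying $\theta_1,\dots,\theta_t$, it chooses weights $w$ in the probability simplex $\Delta_t$ and deploys a model
\[
\theta_{t+1}\in\argmin_{\theta\in\Theta}\sum_{j=1}^t w_j\,\DPR(\theta_j,\theta).
\]
When it stops, it outputs a mixture of the models it has deployed.
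\end{definition}

The weights may depend on everything observed so far. If there are several minimizers, the learner chooses among them. No such choice arises when the risks are strictly convex. Repeated risk minimization puts all the weight on the latest dataset, and follow-the-leader uses uniform weights. In the informal statements, $\widetilde O$ hides factors polylogarithmic in $d$, $\kappa$ and $\log(1/\eps)$, and the domain and gradient bounds are suppressed.

\begin{theorem*}[Informal]
There is one retraining learner, whose only parameter is $\eps$, that finds an $\eps$-stable mixture within the following numbers of deployments.
\begin{itemize}[itemsep=1pt]
\item $O(d\log(d/\eps))$ for canonical generalized linear models, such as logistic regression, when predictions affect outcomes but not features.
\item $\widetilde O(d\log(1/\eps))$ for least squares, under any distribution map.
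\item $\widetilde O((d+\kappa)\log(1/\eps))$ for smooth, strongly convex losses with condition number $\kappa$, under any distribution map.
\item $O(1/\eps)$ for strongly convex losses, under any distribution map.
\end{itemize}
\end{theorem*}

The first three bounds improve exponentially on the dependence on $\eps$ previously known for retraining. In the second, each deployment may change the feature covariance arbitrarily, and the covariances may be singular. Even for quadratic losses, unrestricted learners need $\Omega(d\log(1/\eps))$ deployments. For those losses, therefore, the restriction to retraining costs almost nothing. Our lower bound shows that the extra cost in the last two cases cannot be avoided.

\begin{theorem*}[Informal]
Fix $a>0$. If $d\ge\kappa^a$ and $\kappa$ is large, there is an instance with condition number $\kappa$ on which every retraining learner needs $\Omega_a(\kappa\log(1/\eps))$ deployments. There is also a $1$-Lipschitz, $1$-strongly convex instance in dimension $O(\log^2(1/\eps))$ on which every retraining learner needs $\eps^{-1+o(1)}$ deployments.
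\end{theorem*}

Thus, at high accuracy and for $d\ge\kappa^{\Omega(1)}$, the deployment complexity of retraining is $\widetilde\Theta((d+\kappa)\log(1/\eps))$. The lower bound holds even if the learner is told the distribution map in advance.

\subsection{Problem Background and Overview of Our Techniques}

\paragraph{Technical Background.}
Each deployment rules out the comparators that do no better than the deployed model on its own data. Once no comparator beats every deployed model by more than $\eps$, minimax duality produces a stable mixture. The algorithm of \cite{FPb} linearizes these constraints and applies the cutting-plane method of \cite{JLSW}. In doing so it solves an expected variational inequality (EVI) \cite{EVI}, which is a stronger goal than stability. We show in Section~\ref{sec:structure} that retraining needs $\Omega(1/\eps)$ deployments to reach that stronger goal, even for squared loss on an interval. We therefore work with the nonlinear risks themselves.

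\paragraph{Our Techniques.}
Our learner scores a candidate model on each past dataset by how much it improves on the model that generated the dataset. It deploys the candidate that maximizes a sum of bounded concave functions of these scores. By the optimality conditions, this candidate is a retrained model. Each new score is scaled so that it raises the maximum only slightly, and a score that grows large is removed from the sum. A potential argument shows that most scores are never removed.

Most rounds then supply a direction that changes the new score substantially while changing the earlier ones by a bounded amount. For linear losses, a determinant argument shows that this can happen only about $d\log(1/\eps)$ times. The main difficulty is that, for nonlinear losses, the gradient on an old dataset changes as the model moves. A direction that was pinned down can become free again, and the determinant can fall.

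We show that the deployed models move too slowly for this to matter. Their squared displacement over a time window, measured by the curvature of the earlier risks, is on average proportional to the length of the window. Decomposing time into dyadic windows then expresses the changing gradients as fixed vectors in $\R^d$, plus an error of small total energy in a larger space. The determinant argument tolerates such an error.

The lower bound uses a ridge-regularized, smoothed hinge loss whose data points are arranged in a tree. Retraining can satisfy at most one new leaf per deployment. Different subtrees reuse the same coordinates, so the number of leaves can be exponential in the dimension.

\subsection{Further Related Work and Discussion}

\paragraph{Retraining on Historical Data.}
Khorsandi et al.\ \cite{KGMLG} introduced \emph{affine risk minimizers}, which retrain on affine combinations of earlier distributions. Our update rule is the case of nonnegative coefficients. They study convergence to a single stable model under sensitivity assumptions on $\cD(\cdot)$, and their lower bounds reveal one new coordinate per round. A construction of that kind cannot separate retraining from a method that uses $\widetilde O(d)$ deployments. Hardt \cite{Hardt} analyzes retraining under strong feedback of a structured form. The lower bounds of Anagnostides et al.\ \cite{ACPSY} concern single models rather than mixtures.

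\paragraph{Cutting Planes.}
Our rule is related to analytic center methods, whose query points also satisfy a weighted stationarity condition. The idea of discarding a cut after its slack has grown, and charging this to a potential, is due to Atkinson and Vaidya \cite{AV}. For linear cuts, $O(d\log(d/\eps))$ queries have long been known to suffice \cite{Vaidya}; see \cite{JLSW,Quad} for recent methods. Luo and Sun \cite{LS} analyze analytic centers for convex quadratic cuts and obtain bounds polynomial in $1/\eps$. Lemma~\ref{lem:triangular} is a form of the elliptical potential argument from online learning \cite{CCG,RVR}, and the dyadic decomposition is the one familiar from the Rademacher--Menshov inequality. Our lower bound is similar in spirit to the slow examples for Kelley's method \cite{Nesterov}, but it applies to every choice of weights.

\paragraph{Limitations.}
We count deployments and assume that the offline convex programs are solved exactly. Our finite-sample guarantee uses more samples than that of \cite{FPb}. The lower bound does not cover negative weights or additional regularizers chosen by the learner. We do not know whether the squared logarithms in Theorem~\ref{thm:upper} are needed.

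\section{Structural Insights on Retraining}\label{sec:structure}

All norms are Euclidean. As in \cite{FPb}, we assume that
\begin{equation}\tag{A1}\label{A1}
B_2(c,r)\subseteq\Theta\subseteq B_2(0,R)\quad\text{for some }c\in\R^d,
\end{equation}
and that $\ell(z;\cdot)$ is convex and differentiable on $\R^d$, with
\begin{equation}\tag{A2}\label{A2}
\norm{\nabla\ell(z;\theta)}\le G\quad\text{for all $z$ and all }\theta\in\Theta .
\end{equation}
We assume that differentiation commutes with expectation. Enlarging $G$ if needed, we take $GR\ge3\eps$. Except in Corollary~\ref{cor:samples}, deploying $\theta_t$ reveals the induced risk, and hence the functions
\[
f_t(\theta)\coloneqq\DPR(\theta_t,\theta),\qquad s_t(\theta)\coloneqq f_t(\theta_t)-f_t(\theta).
\]
The function $s_t$ is the improvement over $\theta_t$ on the $t$th dataset. It is concave and $G$-Lipschitz on $\Theta$, and $s_t(\theta_t)=0$. By Sion's minimax theorem \cite{Sion},
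\begin{equation}\label{eq:minimax}
\min_{\lambda\in\Delta_t}\GapPS\Bigl(\sum_{j\le t}\lambda_j\delta_{\theta_j}\Bigr)
=\max_{\theta\in\Theta}\min_{j\le t}s_j(\theta).
\end{equation}
This identity is our stopping test. Its linearized version is used in \cite{FPb} to control the larger quantity
\[
\GapEVI(\mu)\coloneqq\max_{\theta'\in\Theta}\E_{\theta\sim\mu}\ip{\E_{z\sim\cD(\theta)}\nabla\ell(z;\theta)}{\theta-\theta'} .
\]
For retraining learners, the linearization is exponentially costly.

\begin{proposition}[Retraining reaches EVI-stability slowly]\label{prop:evi}
Let $0<\eps\le1/4$. There is an instance with $\Theta=[0,1]$, squared loss, and a $1$-Lipschitz distribution map on which, for every retraining learner, every mixture of the first $\lfloor1/(4\eps)\rfloor$ deployed models has $\GapEVI>\eps$.
\end{proposition}

\begin{proof}
Take $\ell(z;\theta)=(\theta-z)^2/2$, $\cD(\theta)=\delta_{\min\{\theta+2\eps,1\}}$ and $\theta_1=0$. A retrained model is a weighted mean of past observations, so $\theta_t\le2\eps(t-1)$ by induction. For $t\le1/(4\eps)$, we have $\theta_t<1/2$ and the gradient at $\theta_t$ is $-2\eps$. The comparator $\theta'=1$ gives a gap greater than $\eps$.
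\end{proof}

On the same instance, Theorem~\ref{thm:upper}(i) below finds an $\eps$-stable mixture in $O(\log(1/\eps))$ deployments.

\section{Deployment-Efficient Retraining}\label{sec:upper}

\subsection{Algorithm Overview}

Dataset $j$ receives a scale $\eta_j>0$ when it is collected, and its \emph{score} is the function $\sigma_j\coloneqq\eta_js_j$. The learner maintains a set $\cA_t\subseteq[t]$ of \emph{active} datasets, together with
\[
C_t\coloneqq\{\theta\in\Theta:s_j(\theta)\ge0\text{ for all }j\le t\},\qquad
V_t\coloneqq\sum_{j\in\cA_t}\bigl(1-e^{-\sigma_j}\bigr),\qquad
V_t^\star\coloneqq\max_{C_t}V_t .
\]
The set $C_t$ is compact and convex, and $V_t$ is concave. Each summand lies in $[0,1]$ on $C_t$. Initially $\cA_0=\emptyset$, $C_0=\Theta$ and $V_0=0$. Fix $\alpha=1/32$.

\medskip
\noindent\fbox{\parbox{0.96\linewidth}{
\textbf{Algorithm 1: Stable mixture by reweighted retraining.} For $t=1,2,\dots$:
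\begin{enumerate}[itemsep=2pt]
\item \emph{Deploy} $\theta_t$ and observe $s_t$. If the value in \eqref{eq:minimax} is at most $\eps$, return a minimizing mixture.
\item \emph{Scale} the new dataset. With the convention $\alpha/0=\infty$, set
\[
\omega_t=\max\{s_t(\theta):\theta\in C_{t-1},\ V_{t-1}(\theta)\ge V_{t-1}^\star-1\},\qquad
\eta_t=\min\{1/\eps,\ \alpha/\omega_t\}.
\]
Let $\cA=\cA_{t-1}\cup\{t\}$.
\item \emph{Refit.} Let $\theta$ maximize $\sum_{j\in\cA}(1-e^{-\sigma_j})$ over $C_t$. If some $j\in\cA$ has $\sigma_j(\theta)>1$, \emph{retire} one such $j$ by removing it from $\cA$, and repeat this step. Otherwise set $\cA_t=\cA$ and $\theta_{t+1}=\theta$.
\end{enumerate}}}
\medskip

Since $\theta_t$ maximizes $V_{t-1}$ over $C_{t-1}$ and $s_t(\theta_t)=0$, we have $\omega_t\ge0$ and $\theta_t\in C_t$. Hence every step is well defined. A dataset is retired at most once, so $T$ rounds require $O(T)$ convex programs. Retired datasets remain in the definition of $C_t$. Consequently, each deployed model does at least as well as every predecessor on that predecessor's own data.

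\subsection{Guarantees}

For a positive semidefinite matrix $H$ and $\kappa\ge1$, say that $f$ is \emph{$\kappa$-conditioned relative to $H$} if
\[
f(\theta)-\tfrac12\theta^\top H\theta\qquad\text{and}\qquad\tfrac\kappa2\theta^\top H\theta-f(\theta)
\]
are both convex on $\R^d$. For twice differentiable $f$, this means $H\preceq\nabla^2f\preceq\kappa H$. Write $\Lambda\coloneqq\log(\kappa dGR^2/(r\eps))\ge1$.

\begin{theorem}[Stabilization by retraining]\label{thm:upper}
Assume \eqref{A1} and \eqref{A2}. Algorithm 1 is a retraining learner. In each case below, it returns an $\eps$-performatively stable mixture within the stated number of deployments.
\begin{enumerate}[label=\textup{(\roman*)}]
\item If the functions $\DPR(\theta,\cdot)$, $\theta\in\Theta$, span a space of dimension at most $k\ge1$ modulo constants:
\[O\bigl(k\log(kGR/\eps)\bigr).\]
\item If each $\DPR(\theta,\cdot)$ is $\kappa$-conditioned relative to some matrix $H_\theta\succeq0$:
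\[O\bigl(\kappa d\Lambda\log^2(2\kappa d\Lambda)\bigr).\]
\item If each $\DPR(\theta,\cdot)$ is $\gamma$-strongly convex and $\kappa\gamma$-smooth on $\R^d$:
\[O\bigl(d\Lambda+\kappa\Lambda\log^2(2\kappa d\Lambda)\bigr).\]
\item If each $\DPR(\theta,\cdot)$ is $\gamma$-strongly convex on $\Theta$:
\[O\bigl(1+G^2/(\gamma\eps)\bigr).\]
\end{enumerate}
\end{theorem}

Case (i) covers losses $\ell((x,y);\theta)=\psi(\ip\theta x)-y\ip\theta x+\mathrm{reg}(\theta)$ when the marginal distribution of $x$ does not depend on the deployment. The induced risks then differ by affine functions, so we can take $k=d+1$. Case (ii) covers least squares under any distribution map, with $\kappa=1$ and $H_\theta=\E_{\cD(\theta)}[xx^\top]$ for the loss $(y-\ip\theta x)^2/2$. The algorithm does not need to know which case applies.

The algorithm can also be run on empirical risks. Each update is then a weighted empirical risk minimizer. Appendix~\ref{app:samples} proves the following.

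\begin{corollary}[Finite samples]\label{cor:samples}
In cases \textup{(ii)--(iv)}, suppose that the hypothesis holds for each $\ell(z;\cdot)$. Let $\overline T$ be the relevant bound from Theorem~\ref{thm:upper}, with a sufficiently large constant. Set $\xi=2^{-11}\eps/\sqrt{\overline T}$ in case \textup{(i)} and $\xi=\eps$ otherwise. Then
\[
n=O\Bigl(\frac{G^2R^2}{\xi^2}\Bigl(d\log\frac{GR}{\xi}+\log\frac{\overline T}{\delta}\Bigr)\Bigr)
\]
samples per deployment suffice for Algorithm 1 to return a $2\eps$-stable mixture within $\overline T$ deployments, with probability at least $1-\delta$.
\end{corollary}

\subsection{Analysis}

Fix $T\ge1$ such that the algorithm does not stop in rounds $1,\dots,T$. By \eqref{eq:minimax}, its output is stable whenever it stops, so our task is to bound $T$. The failure of the stopping test in round $T$ gives a model $\theta^\star\in\Theta$ with
\begin{equation}\label{eq:star}
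s_j(\theta^\star)>\eps\quad\text{for all }j\le T .
\end{equation}
We use the nonnegative functions
\[
D_j(\theta',\theta)\coloneqq f_j(\theta')-f_j(\theta)-\ip{\nabla f_j(\theta)}{\theta'-\theta},\qquad
\varphi(x)\coloneqq e^{-x}-1+x .
\]

\paragraph{Most Datasets Stay Active.}
We first record how quickly the objective falls away from its maximizer.

\begin{lemma}[Growth]\label{lem:growth}
Let $\theta$ maximize $V=\sum_{j\in\cA}(1-e^{-\sigma_j})$ over a convex set $C$. For every $\theta'\in C$,
\[
V(\theta)-V(\theta')\ge\sum_{j\in\cA}e^{-\sigma_j(\theta)}\bigl[\varphi(\sigma_j(\theta')-\sigma_j(\theta))+\eta_jD_j(\theta',\theta)\bigr].
\]
\end{lemma}

\begin{proof}
Let $x_j=\sigma_j(\theta')-\sigma_j(\theta)$. Then $V(\theta)-V(\theta')=\sum_je^{-\sigma_j(\theta)}(\varphi(x_j)-x_j)$, and
\[
-x_j=\eta_jD_j(\theta',\theta)+\eta_j\ip{\nabla f_j(\theta)}{\theta'-\theta}.
\]
The inner products contribute $-\ip{\nabla V(\theta)}{\theta'-\theta}$ in total, which is nonnegative by optimality.
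\end{proof}

All scores in $\cA_{t-1}$ are at most $1$ at $\theta_t$. Hence, for $t\le T+1$ and $\theta'\in C_{t-1}$,
\begin{equation}\label{eq:growth}
\sum_{j\in\cA_{t-1}}\bigl[\varphi(\sigma_j(\theta')-\sigma_j(\theta_t))+\eta_jD_j(\theta',\theta_t)\bigr]\le3\bigl(V_{t-1}^\star-V_{t-1}(\theta')\bigr).
\end{equation}

\begin{lemma}[Potential]\label{lem:potential}
If $\nu_t$ datasets are retired in round $t$, then $V_t^\star\le V_{t-1}^\star+\alpha-\nu_t/4$.
\end{lemma}

\begin{proof}
First consider adding dataset $t$. Take $\theta\in C_{t-1}$, and let $g=V_{t-1}^\star-V_{t-1}(\theta)$ and $g'=\max\{1,g\}$. By concavity, the point $\theta_t+(\theta-\theta_t)/g'$ is feasible in the definition of $\omega_t$, and the value of $s_t$ there is at least $s_t(\theta)/g'$. Thus $\sigma_t(\theta)\le\alpha g'$. Since $1-e^{-x}\le x$,
\[
V_{t-1}(\theta)+1-e^{-\sigma_t(\theta)}\le V_{t-1}^\star-g+\alpha g'\le V_{t-1}^\star+\alpha .
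\]

Next consider retiring $j$ when the objective is $V$ and its maximizer is $\theta$. Let $x=\sigma_j(\theta)>1$. For $\theta'\in C_t$, let $x'=\sigma_j(\theta')\ge0$. Keeping only the $j$th $\varphi$-term in Lemma~\ref{lem:growth} gives
\begin{align*}
V(\theta')-(1-e^{-x'})&\le V(\theta)-e^{-x}\varphi(x'-x)-1+e^{-x'}\\
&=V(\theta)-1+(1+x-x')e^{-x}\le V(\theta)-(1-2/e).
\end{align*}
So each retirement lowers the maximum by at least $1-2/e>1/4$.
\end{proof}

Because $V_t^\star\ge0$, at most $4\alpha t=t/8$ datasets are retired in the first $t$ rounds. In particular, $\cA_t\neq\emptyset$ for $t\ge1$.

\begin{lemma}[The deployed models are retrained]\label{lem:retrained}
For each $t\le T$, the model $\theta_{t+1}$ minimizes $\sum_{j\le t}w_jf_j$ over $\Theta$ for some $w\in\Delta_t$.
\end{lemma}

\begin{proof}
By \eqref{eq:star}, the constraints $s_j\ge0$ satisfy Slater's condition. So there are multipliers $\pi_j\ge0$ such that $\theta_{t+1}$ maximizes $V_t+\sum_{j\le t}\pi_js_j$ over $\Theta$. The first-order condition for this problem is also the first-order condition for minimizing the convex function $\sum_jw_jf_j$, where
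\[
w_j=\pi_j+\mathbf 1\{j\in\cA_t\}\,\eta_je^{-\sigma_j(\theta_{t+1})}.
\]
These weights are nonnegative and not all zero, so they can be normalized.
\end{proof}

Let $P\coloneqq\cA_T$ be the set of datasets that survive to the end, and let $U\coloneqq\{t\in P:\eta_t<1/\eps\}$. We have $|P|\ge7T/8$. By \eqref{eq:star}, each $t\in P\setminus U$ contributes more than $1/2$ to $V_T(\theta^\star)$, while $V_T(\theta^\star)\le V_T^\star\le\alpha T$. Therefore $|P\setminus U|\le T/16$ and
\begin{equation}\label{eq:U}
|U|\ge3T/4 .
\end{equation}

\paragraph{Each Round Supplies a New Direction.}
For $t\in U$, let $\theta_t+u_t$ attain the maximum defining $\omega_t$. Note that $\norm{u_t}\le2R$. Define the change in the $j$th score along $u_t$, and its linearization, by
\[
X_{jt}\coloneqq\sigma_j(\theta_t+u_t)-\sigma_j(\theta_t),\qquad
Y_{jt}\coloneqq-\eta_j\ip{\nabla f_j(\theta_t)}{u_t}=X_{jt}+\eta_jD_j(\theta_t+u_t,\theta_t).
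\]

\begin{lemma}[New directions]\label{lem:witness}
For $t\in U$, we have $Y_{tt}\ge X_{tt}=\alpha$. Moreover, with sums over $j\in P$ such that $j<t$,
\[
\sum_j\eta_jD_j(\theta_t+u_t,\theta_t)\le3,\qquad\sum_jX_{jt}^2\le16,\qquad\sum_jY_{jt}^2\le49 .
\]
\end{lemma}

\begin{proof}
Since $t\in U$, we have $X_{tt}=\eta_t\omega_t=\alpha$. Every $j\in P$ with $j<t$ belongs to $\cA_{t-1}$. So \eqref{eq:growth} gives the first bound, as well as $\sum_j\varphi(X_{jt})\le3$. As $\varphi(x)\ge x-1$, each $X_{jt}$ is at most $4$. The ratio $\varphi(x)/x^2=\int_0^1(1-s)e^{-sx}\,ds$ is decreasing, so $\varphi(x)\ge3x^2/16$ for $x\le4$. This gives the second bound. The third follows from the first two by the triangle inequality.
\end{proof}

The next lemma bounds the length of such a sequence when it is described by $k$-dimensional vectors up to an error of small energy.

\begin{lemma}[Counting directions]\label{lem:triangular}
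For $j=1,\dots,N$, let $p_j=(a_j,e_j)$ and $q_j$ be vectors in $\R^k\times\R^{k'}$, with $\norm{a_j}\le B$. Suppose that, for every $t$,
\[
\ip{p_t}{q_t}\ge\alpha\qquad\text{and}\qquad\norm{q_t}^2+\sum_{j<t}\ip{p_j}{q_t}^2\le64 .
\]
Then $N\le2^{17}\bigl(k\log(1+NB^2)+\sum_j\norm{e_j}^2\bigr)$.
\end{lemma}

\begin{proof}
Let $W_t=I+\sum_{j<t}p_jp_j^\top$. Since $q_t^\top W_tq_t\le64$, Cauchy--Schwarz gives $p_t^\top W_t^{-1}p_t\ge\alpha^2/64=2^{-16}$. Hence $\log\det W_{N+1}\ge N\log(1+2^{-16})\ge2^{-17}N$. On the other hand, Fischer's inequality gives
\[
\det W_{N+1}\le\det\Bigl(I+\sum_ja_ja_j^\top\Bigr)\det\Bigl(I+\sum_je_je_j^\top\Bigr)\le(1+NB^2)^k\exp\Bigl(\sum_j\norm{e_j}^2\Bigr).\qedhere
\]
\end{proof}

\paragraph{Controlling the Drift of Old Gradients.}
We cannot apply Lemma~\ref{lem:triangular} directly to $Y_{jt}$, because $\nabla f_j(\theta_t)$ depends on $t$. We will compare it to $\nabla f_j(\theta_{T+1})$ by passing through a few intermediate times.

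A \emph{link} $\iota$ consists of two times $a<b$, a set $P_\iota\subseteq P$, and numbers $D_{j,\iota}$ for $j\in P_\iota$. There are two kinds, which we treat as distinct even when their times coincide.
\begin{itemize}
\item For $t\in[T]$, the \emph{initial link} $(t,t+1)$ has $P_\iota=\{j\in P:j\le t\}$ and $D_{j,\iota}=D_j(\theta_t,\theta_{t+1})$.
\item For integers $i,l\ge0$, let $b=T+1-i2^l$ and $a=b-2^l$. If $a\ge2$, the \emph{dyadic link} $(a,b)$ has $P_\iota=\{j\in P:j<a\}$ and $D_{j,\iota}=D_j(\theta_b,\theta_a)$.
\end{itemize}
Let $m=1+\lceil\log_2T\rceil$. Each $t\in[T]$ is joined to $T+1$ by a chain $\Gamma_t$ of at most $m$ links. To build it, take the initial link at $t$, and then one dyadic link for each nonzero binary digit of $T-t$, starting from the lowest. For each $\iota\in\Gamma_t$, the set $P_\iota$ contains every $j\in P$ with $j\le t$.

\begin{lemma}[Slow drift]\label{lem:drift}
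Summing over all links, $\sum_\iota\sum_{j\in P_\iota}\eta_jD_{j,\iota}\le3mT$.
\end{lemma}

\begin{proof}
For an initial link, we have $\theta_t\in C_t$ and $V_t(\theta_t)\ge V_{t-1}^\star-\nu_t$. Apply \eqref{eq:growth} at time $t+1$ with $\theta'=\theta_t$. By Lemma~\ref{lem:potential}, the link contributes at most $3(V_t^\star-V_{t-1}^\star+\nu_t)\le3(\alpha+\nu_t)$. These contributions sum to at most $3T$.

For a dyadic link $(a,b)$, we have $\theta_b\in C_{b-1}\subseteq C_{a-1}$. At most $b-a$ summands of $V_{b-1}$ are absent from $V_{a-1}$, and all summands of both functions lie in $[0,1]$ at $\theta_b$. So $V_{a-1}(\theta_b)\ge V_{b-1}^\star-(b-a)$. By \eqref{eq:growth} at time $a$, the link contributes at most
\[
3\sum_{t=a}^{b-1}\bigl(1+V_{t-1}^\star-V_t^\star\bigr).
\]
The terms in this sum are nonnegative by Lemma~\ref{lem:potential}, and their total over $t\in[T]$ is at most $T$. Dyadic links of equal length use disjoint ranges of $t$, so each length contributes at most $3T$. There are at most $m-1$ lengths.
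\end{proof}

\paragraph{Putting the Pieces Together.}

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
Lemma~\ref{lem:retrained} shows that the algorithm is a retraining learner. By \eqref{eq:U}, it remains to bound $|U|$.

\medskip\noindent\emph{Case \textup{(i)}.}
The matrix $Z=(X_{jt}/\eta_j)_{j,t\in U}$ has entries bounded by $2GR$ and has rank $k_0\le k$. Choose $k_0$ columns that span a parallelepiped of maximum volume. By Cramer's rule, column $t$ is a combination of the chosen columns with a coefficient vector $b_t\in[-1,1]^{k_0}$. Let $a_j$ be $\sqrt k\,\eta_j$ times row $j$ of the chosen columns, and let $q_t=b_t/\sqrt k$. Then $X_{jt}=\ip{a_j}{q_t}$, $\norm{q_t}\le1$ and $\norm{a_j}\le2kGR/\eps$. Lemmas~\ref{lem:witness} and~\ref{lem:triangular}, with no error vectors, give
\[
3T/4\le2^{17}k\log\bigl(1+T(2kGR/\eps)^2\bigr).
\]
Hence $T=O(k\log(kGR/\eps))$.

\medskip\noindent\emph{Cases \textup{(ii)} and \textup{(iii)}.}
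Let $f_j$ be $\kappa$-conditioned relative to $H_j$, where $H_j=\gamma I$ in case (iii). We use three consequences:
\begin{gather}
D_j(\theta',\theta)\ge\tfrac12(\theta'-\theta)^\top H_j(\theta'-\theta),\qquad H_j\preceq(G/r)I,\label{eq:curv}\\
\ip{\nabla f_j(\theta')-\nabla f_j(\theta)}{v}^2\le2\kappa D_j(\theta',\theta)\,v^\top H_jv\quad\text{for all }v\in\R^d.\label{eq:coco}
\end{gather}
The first is immediate. For the second, if $\norm v=1$, then
\[
4r^2v^\top H_jv\le\ip{\nabla f_j(c+rv)-\nabla f_j(c-rv)}{2rv}\le4Gr.
\]
For the third, note that for every $x\in\R$,
\[
0\le D_j(\theta'+xv,\theta)\le D_j(\theta',\theta)+x\ip{\nabla f_j(\theta')-\nabla f_j(\theta)}v+\tfrac\kappa2x^2v^\top H_jv ,
\]
and take the discriminant.

Define the accumulated curvature
\[
Q_t\coloneqq\frac{I}{4R^2}+\sum_{j\in P,\ j<t}\eta_jH_j\qquad(1\le t\le T+1).
\]
By Lemma~\ref{lem:witness} and \eqref{eq:curv}, we have $u_t^\top Q_tu_t\le7$ for $t\in U$. Set
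\[
M=2^{22}\kappa m^2,\qquad L=\log\Bigl(1+\frac{4TGR^2}{r\eps}\Bigr),\qquad J=\{j\in U:\eta_jH_j\preceq Q_j/M\}.
\]

We first count the rounds outside $J$. Since $\eta_j\le1/\eps$, \eqref{eq:curv} gives $Q_{T+1}\preceq e^LQ_1$. Each $j\in U\setminus J$ multiplies $\det Q_j$ by at least $1+1/M$. In case (iii), $Q_j$ is a multiple of the identity, and that multiple itself grows by the same factor. Hence
\begin{equation}\label{eq:outside}
|U\setminus J|\le2Md'L,\qquad\text{where $d'=d$ in case (ii) and $d'=1$ in case (iii).}
\end{equation}

We now count the rounds in $J$. For a link $\iota=(a,b)$, let $g_{j,\iota}=\nabla f_j(\theta_b)-\nabla f_j(\theta_a)$. Telescoping along $\Gamma_t$ gives
\begin{equation}\label{eq:telescope}
Y_{jt}=-\eta_j\ip{\nabla f_j(\theta_{T+1})}{u_t}+\sum_{\iota\in\Gamma_t}\eta_j\ip{g_{j,\iota}}{u_t}.
\end{equation}
Our bound on $u_t$ is in the metric $Q_t$, whereas our bound on $g_{j,\iota}$ will be in the metric $Q_j^{-1}$. To place them in one space, set $Q_0=0$ and define $E_t:\R^d\to(\R^d)^T$ by
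\[
E_tv=\bigl(\mathbf 1\{s\le t\}\,(Q_s-Q_{s-1})^{1/2}v\bigr)_{s=1}^T .
\]
Then $\ip{E_jv}{E_tv'}=v^\top Q_jv'$ whenever $j\le t$. For $j,t\in J$, define
\begin{align*}
a_j&=-2R\eta_j\nabla f_j(\theta_{T+1}),&
e_j&=\bigl(\mathbf 1\{j\in P_\iota\}\,\sqrt m\,\eta_jE_jQ_j^{-1}g_{j,\iota}\bigr)_\iota,\\
b_t&=u_t/(2R),&
h_t&=\bigl(\mathbf 1\{\iota\in\Gamma_t\}\,E_tu_t/\sqrt m\bigr)_\iota ,
\end{align*}
and let $p_j=(a_j,e_j)$ and $q_t=(b_t,h_t)$. By \eqref{eq:telescope}, $\ip{p_j}{q_t}=Y_{jt}$ for all $j\le t$ in $J$. Also, $\norm{a_j}\le2GR/\eps$ and $\norm{q_t}^2\le8$. So Lemma~\ref{lem:witness} verifies the hypotheses of Lemma~\ref{lem:triangular}.

To bound the error vectors, fix $j\in J\cap P_\iota$ and write $g=g_{j,\iota}$. Apply \eqref{eq:coco} with $v=Q_j^{-1}g$, taking the endpoints of the link in the order that defines $D_{j,\iota}$. Since $\eta_jH_j\preceq Q_j/M$,
\[
(g^\top Q_j^{-1}g)^2\le\frac{2\kappa D_{j,\iota}}{M\eta_j}\,g^\top Q_j^{-1}g .
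\]
Therefore $\norm{\eta_jE_jQ_j^{-1}g}^2=\eta_j^2\,g^\top Q_j^{-1}g\le2\kappa\eta_jD_{j,\iota}/M$. By Lemma~\ref{lem:drift},
\[
\sum_{j\in J}\norm{e_j}^2\le\frac{6\kappa m^2T}{M}\le2^{-19}T .
\]
Lemma~\ref{lem:triangular} now gives $|J|\le2^{18}dL+T/4$. Combining this with \eqref{eq:U} and \eqref{eq:outside},
\[
T=O\bigl((d+\kappa d'm^2)L\bigr),\qquad\text{where } m=O(\log 2T)\text{ and }L=O(\Lambda+\log T).
\]
This inequality forces $T$ to be at most polynomial in $\kappa d\Lambda$. So $m=O(\log(2\kappa d\Lambda))$ and $L=O(\Lambda)$, which proves both cases.

\medskip\noindent\emph{Case \textup{(iv)}.}
Let $S_t=\sum_{j\in P,\,j<t}\eta_j$ and $\beta=\alpha\sqrt{\gamma/6}/G$. For $t\in U$, we have $\alpha=X_{tt}\le\eta_tG\norm{u_t}$. Lemma~\ref{lem:witness} gives $\gamma S_t\norm{u_t}^2\le6$, so $\eta_t\ge\beta\sqrt{S_t}$. Strong convexity and \eqref{A2} give $\operatorname{diam}\Theta\le2G/\gamma$, so also $\eta_t\ge\alpha\gamma/(2G^2)\ge\beta^2$.

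Thus the first element of $U$ raises $\sqrt{S_t}$ to at least $\beta$, and each later element raises it by at least $\beta/3$. At the last element $t$ of $U$, we obtain $1/\eps\ge\eta_t\ge\beta^2|U|/3$. Hence $T=O(G^2/(\gamma\eps))$.
\end{proof}

\section{A Deployment Lower Bound for Retraining}\label{sec:lower}

The term $d\log(1/\eps)$ is necessary for every learner. Theorem~4 of \cite{FPb} shows that, for $d\ge2$ and $\eps\le c_0/d$ with a small universal constant $c_0$, any algorithm that succeeds with probability $2/3$ needs $\Omega(d\log(1/\eps))$ deployments. Its instances have $\Theta=B_2(0,1)$ and losses $1+\ip v\theta$ with $\norm v\le1$. Adding $\eps\norm\theta^2/2$ to these losses changes each stability gap by at most $\eps/2$. So the same bound holds for quadratic losses that satisfy cases (i)--(iii) of Theorem~\ref{thm:upper} with $k=d+1$ and $\kappa=1$.

We now prove the lower bounds that are specific to retraining.

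\begin{theorem}[Retraining lower bound]\label{thm:lower}
Let $b\ge2$, $h\ge1$, $n\ge1$ and $d\ge bh+1$ be integers. There is an instance with $\Theta=B_2(0,R)\subset\R^d$ and a given initial model that has the following properties.
\begin{enumerate}[label=\textup{(\roman*)}]
\item Each $\ell(z;\cdot)$ is $1$-strongly convex and $200(32b)^h$-smooth, and \eqref{A2} holds with $G=10(32b)^{h/2}R$. Each $\cD(\theta)$ is a point mass.
\item For every retraining learner, every mixture of the first $nb^h$ deployed models has $\GapPS\ge16^{-n}R^2$.
\end{enumerate}
\end{theorem}

\begin{proof}
\emph{The instance.} Set
\[
p_k=(2b)^{-k},\qquad\zeta=4^{-h-1},\qquad K=\frac6{\zeta^2p_h},\qquad R=\frac4{\sqrt{p_h}} .
\]
Choose orthonormal vectors $e_\circ$ and $e_{k,i}$, for $0\le k<h$ and $i\in[b]$. Consider the complete $b$-ary tree whose leaves have height $0$ and whose root has height $h$. Assign to the root the vector $a_{\rm root}=\sqrt{p_h}\,e_\circ$. If $v$ has height $k$ and is the $i$th child of its parent, set
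\[
a_v=a_{\mathrm{parent}(v)}+\sqrt{p_k}\,e_{k,i}.
\]
Then $\norm{a_v}^2\le2$ for all $v$.

There are $n$ phases, indexed by $m=0,\dots,n-1$. Phase $m$ has scale $r_m=4^{-m}$ and center $c_m=-2r_me_\circ/\sqrt{p_h}$, so that $\ip{a_v}{c_m}=-2r_m$ for all $v$. The data points, which we call \emph{tests}, are the pairs $z=(m,v)$. We order them by phase, and within a phase by post-order traversal: subtrees from left to right, and then their parent. Define
\[
\tau_z=-r_m\bigl(1-\zeta\cdot\operatorname{height}(v)\bigr),\qquad
\ell(z;\theta)=\tfrac12\norm{\theta-c_m}^2+K\psi\bigl(\tau_z-\ip{a_v}\theta\bigr),
\]
where $\psi$ is the smoothed hinge with $\psi(0)=0$ and $\psi'(x)=\min\{\zeta,\max\{0,x\}\}$. Since $\zeta h\le1/2$, we have $\tau_z\le-r_m/2$. In particular, every hinge term vanishes at $\theta=0$.

A model $\theta$ \emph{fails} the test $z=(m,v)$ if $\ip{a_v}\theta<\tau_z-\zeta r_m$, and \emph{passes} it otherwise. Let $\cD(\theta)$ be the point mass at the first test that $\theta$ fails, or at the last test if it fails none. The initial model is $\theta_1=c_0$, which fails the first test.

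The smoothness constant is at most $1+2K\le200(32b)^h$. On $\Theta$, gradients have norm at most $3R/2+\sqrt2K\zeta\le10/(\zeta p_h)=G$. This proves (i).

\medskip\noindent\emph{Models that fail a test cannot form a stable mixture.} If $\theta$ fails $z=(m,v)$, then
\[
\ell(z;\theta)-\ell(z;0)\ge\frac{K\zeta^2r_m^2}2-\frac{\norm{c_m}^2}2=\frac{r_m^2}{p_h}\ge16^{-n}R^2 .
\]
So the comparator $0$ shows that any mixture of models, each of which fails some test, has gap at least $16^{-n}R^2$. It remains to show that each of the first $nb^h$ deployed models fails a test. There are $nb^h$ tests at leaves, and we use the following claim.

\medskip\noindent\emph{Claim. Let $z^\star=(m,v_0)$, where $v_0$ is a leaf. If $\theta$ minimizes a convex combination of the losses of tests preceding $z^\star$, then $\theta$ fails $z^\star$ or an earlier test.}

\medskip
Given the claim, induction shows that $\theta_t$ fails a test no later than the $t$th leaf test. Indeed, if this holds up to time $t$, then all data observed so far precede the $(t+1)$st leaf test. This proves (ii).

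\medskip\noindent\emph{Proof of the claim.} Suppose that $\theta$ passes every test preceding $z^\star$. Up to a constant, the pooled loss is $\frac12\norm{\theta-\bar c}^2$ plus hinge terms, where $\bar c$ is a convex combination of $c_0,\dots,c_m$. Comparing with the point $0$ shows that its minimizer over $\R^d$ has norm at most $2\norm{\bar c}\le R$. This minimizer is therefore $\theta$, and stationarity gives
\begin{equation}\label{eq:stationary}
\theta=\bar c+\sum_{z=(m',v)\text{ preceding }z^\star}y_z\,a_v,\qquad y_z\ge0,
\end{equation}
where $y_z>0$ only if $\ip{a_v}\theta<\tau_z$. Write $q_v=\ip{a_v}\theta$. By \eqref{eq:stationary}, all coordinates $\ip{e_{k,i}}\theta$ are nonnegative, so $q_v\ge q_{\mathrm{parent}(v)}$.

We first identify the tests that can have $y_z>0$. If $(m',\mathrm{parent}(v))$ precedes $z^\star$, then $\theta$ passes it, and
\[
q_v\ge q_{\mathrm{parent}(v)}\ge\tau_{(m',\mathrm{parent}(v))}-\zeta r_{m'}=\tau_{(m',v)}.
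\]
Hence $y_{(m',v)}=0$. Let $v_0,v_1,\dots,v_h$ be the path from the leaf $v_0$ to the root. The only remaining tests are the root tests of earlier phases and the phase-$m$ tests at left siblings of $v_0,\dots,v_{h-1}$.

Let $\tau=-r_m(1-\zeta h)$ be the largest threshold in phase $m$, and define the deficits $F_k=\tau-q_{v_k}$. They satisfy $F_0\le\dots\le F_h$. Write $x^+=\max\{x,0\}$. If $v$ is a left sibling of $v_j$ and $y_{(m,v)}>0$, then
\[
\tau>q_v\ge q_{v_{j+1}}+p_j\,y_{(m,v)},\qquad\text{so}\qquad y_{(m,v)}\le F_{j+1}^+/p_j .
\]
Let $\Sigma_k$ be the sum of $y_{(m,v)}$ over the left siblings $v$ of $v_0,\dots,v_{k-1}$. For $k\le h$,
\begin{equation}\label{eq:leak}
p_k\Sigma_k\le F_k^+\sum_{j<k}\frac{b\,p_k}{p_j}\le F_k^+\frac b{2b-1}\le F_k^+ .
\end{equation}
For $k<h$, consider the basis vector $e_{k,i}$ that distinguishes $a_{v_k}$ from $a_{v_{k+1}}$. Among the remaining tests, it occurs exactly in those counted by $\Sigma_k$. Therefore $F_{k+1}-F_k=q_{v_k}-q_{v_{k+1}}=p_k\Sigma_k$, and \eqref{eq:leak} gives
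\begin{equation}\label{eq:double}
F_{k+1}\le2F_k^+\qquad(0\le k<h).
\end{equation}

Next we show that $F_h\ge r_m/2$. If the root test of an earlier phase $m'$ has a positive coefficient, then $q_{v_h}<-r_{m'}/2\le-2r_m$, and so $F_h\ge r_m$. Otherwise, \eqref{eq:stationary} and \eqref{eq:leak} give
\[
q_{v_h}=\ip{a_{\rm root}}{\bar c}+p_h\Sigma_h\le-2r_m+F_h^+ .
\]
Since $\tau\ge-r_m$, this implies $F_h+F_h^+\ge r_m$, and again $F_h\ge r_m/2$.

Applying \eqref{eq:double} down the path, we get $F_0\ge2^{-h-1}r_m>(h+1)\zeta r_m$. Hence $q_{v_0}=\tau-F_0<-r_m-\zeta r_m$, and $\theta$ fails $z^\star$.
\end{proof}

We finish by expressing the bound in the parameters of Theorem~\ref{thm:upper}.

\begin{corollary}\label{cor:lower}
Let $h\ge1$ be an integer and $c_h=64^{-h}/3200$. Suppose that $\chi\ge1/c_h$ and $d\ge h\chi^{1/h}$.
\begin{enumerate}[label=\textup{(\roman*)}]
\item For $\gamma$-strongly convex losses with condition number $\kappa=\chi$ on $B_2(0,R)$, retraining needs at least $c_h\kappa\lfloor\log_{16}(\gamma R^2/(2\eps))\rfloor$ deployments in the worst case.
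\item For $\gamma$-strongly convex, $G$-Lipschitz losses with $G^2/(\gamma\eps)=\chi$, retraining needs at least $c_hG^2/(\gamma\eps)$ deployments in the worst case.
\end{enumerate}
\end{corollary}

\begin{proof}
Take $b=\lfloor(\chi/3200)^{1/h}/32\rfloor\ge2$. Then $3200(32b)^h\le\chi$, $b^h\ge c_h\chi$ and $bh+1\le d$. Rescaling the parameters and the loss preserves $\kappa$, $\gamma R^2/\eps$ and $G^2/(\gamma\eps)$.

For (i), apply Theorem~\ref{thm:lower} with $n=\lfloor\log_{16}(\gamma R^2/(2\eps))\rfloor$; the statement is trivial if $n<1$. For (ii), apply it with $n=1$ and accuracy $\eps=R^2/32$. Then $G^2/(\gamma\eps)=3200(32b)^h\le\chi$, and the upper bound $G$ can be enlarged to obtain equality.
\end{proof}

For constant $h$, part (ii) matches Theorem~\ref{thm:upper}(iv) up to a constant. Part (i), together with the bound for unrestricted learners, matches Theorem~\ref{thm:upper}(iii) at high accuracy up to the factor $\log^2(2\kappa d\Lambda)$.

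Finally, take $G=\gamma=1$, $\chi=1/\eps$ and $h=\lceil\log\chi/\log\log\chi\rceil$. Then $c_h=\eps^{o(1)}$, and dimension $d=O(\log^2(1/\eps))$ suffices. The domain is a ball of radius at most $1$, so the algorithm of \cite[Theorem~3]{FPb} finds an $\eps$-stable mixture in $O(d\log(d/\eps))=O(\log^3(1/\eps))$ deployments. On the same instance, every retraining learner needs $\eps^{-1+o(1)}$.

\begin{thebibliography}{KGM+25}
\bibitem[ACP+26]{ACPSY} I.~Anagnostides, R.~Chauhan, I.~Panageas, T.~Sandholm, and J.~Yan. On the computational complexity of performative prediction. \emph{International Conference on Machine Learning}, 2026.
\bibitem[AV95]{AV} D.~S. Atkinson and P.~M. Vaidya. A cutting plane algorithm for convex programming that uses analytic centers. \emph{Mathematical Programming}, 1995.
\bibitem[CCG05]{CCG} N.~Cesa-Bianchi, A.~Conconi, and C.~Gentile. A second-order perceptron algorithm. \emph{SIAM Journal on Computing}, 2005.
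\bibitem[FP26a]{FPa} G.~Farina and J.~C. Perdomo. The stability of online algorithms in performative prediction. arXiv:2602.24207, 2026.
\bibitem[FP26b]{FPb} G.~Farina and J.~C. Perdomo. Stabilizing performative feedback loops with minimal model deployments. arXiv:2609.14065, 2026.
\bibitem[Har26]{Hardt} M.~Hardt. Retraining seeks stable signals. arXiv:2607.15623, 2026.
\bibitem[JLSW20]{JLSW} H.~Jiang, Y.~T. Lee, Z.~Song, and S.~C.-w. Wong. An improved cutting plane method for convex optimization, convex-concave games, and its applications. \emph{ACM Symposium on Theory of Computing}, 2020.
\bibitem[KGM+25]{KGMLG} P.~Khorsandi, R.~Gupta, M.~Mofakhami, S.~Lacoste-Julien, and G.~Gidel. Tight lower bounds and improved convergence in performative prediction. \emph{Advances in Neural Information Processing Systems}, 2025.
\bibitem[LS98]{LS} Z.-Q. Luo and J.~Sun. An analytic center based column generation algorithm for convex quadratic feasibility problems. \emph{SIAM Journal on Optimization}, 1998.
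\bibitem[Nes04]{Nesterov} Y.~Nesterov. \emph{Introductory Lectures on Convex Optimization}. Kluwer, 2004.
\bibitem[Opt26]{Quad} Optimal oracle complexity across all dimensions with quadratic work per iteration. arXiv:2612.37288, 2026.
\bibitem[PZMH20]{PZMH} J.~C. Perdomo, T.~Zrnic, C.~Mendler-D\"unner, and M.~Hardt. Performative prediction. \emph{International Conference on Machine Learning}, 2020.
\bibitem[RV13]{RVR} D.~Russo and B.~Van Roy. Eluder dimension and the sample complexity of optimistic exploration. \emph{Advances in Neural Information Processing Systems}, 2013.
\bibitem[Sio58]{Sion} M.~Sion. On general minimax theorems. \emph{Pacific Journal of Mathematics}, 1958.
\bibitem[Vai96]{Vaidya} P.~M. Vaidya. A new algorithm for minimizing convex functions over convex sets. \emph{Mathematical Programming}, 1996.
\bibitem[ZAT+25]{EVI} B.~H. Zhang, I.~Anagnostides, E.~Tewolde, R.~E. Berker, G.~Farina, V.~Conitzer, and T.~Sandholm. Expected variational inequalities. \emph{International Conference on Machine Learning}, 2025.
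\end{thebibliography}

\appendix
\section{Omitted Finite-Sample Proof}\label{app:samples}

\begin{proof}[Proof of Corollary~\ref{cor:samples}]
Let $\widehat s_t$ be the empirical version of $s_t$. Conditional on the history before the $t$th batch, $\widehat s_t(\theta)$ is an average of $n$ independent copies of $\ell(z;\theta_t)-\ell(z;\theta)$. These variables have mean $s_t(\theta)$, are bounded by $2GR$, and are $G$-Lipschitz in $\theta$. The set $\Theta$ has a $\xi/(4G)$-net of size at most $(1+8GR/\xi)^d$. Apply Hoeffding's inequality at accuracy $\xi/2$, and take a union bound over the net and the first $\overline T$ rounds. With probability at least $1-\delta$,
\[
\sup_{\theta\in\Theta}|\widehat s_t(\theta)-s_t(\theta)|\le\xi\qquad\text{in every executed round }t\le\overline T .
\]
On this event, if the algorithm stops by round $\overline T$, its output has gap at most $\eps+\xi\le2\eps$.

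It remains to show that it does stop. The proofs of cases (ii)--(iv) use only properties of the individual functions $f_1,f_2,\dots$, which are preserved by averaging. They therefore apply to the empirical risks along every sample path.

In case (i), suppose that the algorithm has not stopped after $T=\overline T$ rounds. Define $U$, $u_t$ and $X_{jt}$ from the empirical run. Apply the factorization from the proof of case (i) to the population matrix $\bigl(s_j(\theta_t+u_t)-s_j(\theta_t)\bigr)_{j,t\in U}$, which still has rank at most $k$. This gives
\[
X_{jt}=\ip{a_j}{q_t}+e_{jt},\qquad|e_{jt}|\le2\xi/\eps .
\]
Append the vector $e_j=(e_{jt})_{t\in U}$ to $a_j$, and the $t$th standard basis vector to $q_t$. The hypotheses of Lemma~\ref{lem:triangular} hold, and $\sum_j\norm{e_j}^2\le4T^2\xi^2/\eps^2=2^{-20}T$. Hence
\[
3T/4\le2^{17}k\log\bigl(1+T(2kGR/\eps)^2\bigr)+T/8 .
\]
This is impossible when $\overline T$ is a sufficiently large constant times $k\log(kGR/\eps)$.
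\end{proof}

\end{document}
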